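# Minimax Rates and a Second Efficiency Bound for the Partially Linear Varying Coefficient Model with Random Effect and Rough Coefficient Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how rough coefficient functions limit estimation in the partially linear varying coefficient model with random effect. Each subject has a fixed number $m\ge2$ of visits, the index has dimension $d$, the coefficient functions have smoothness $s$, and the unknown joint design of two visits has smoothness $\gamma>0$. We assume that the design of one visit has smoothness at least $\min(2s+2\gamma,d)$, and that the linear covariates have an $s$-smooth regression on the current visit, with residuals that are positively correlated between visits. Put
$$a_0=\min\Big\{\frac12,\frac{4s}{d+4s}\Big\},\qquad a_1=\min\Big\{\frac12,\frac{3s+2\gamma}{d+2s+2\gamma}\Big\}.$$
The minimax rate is $n^{-a_1}$ for the random effect variance, $n^{-\min(a_0,a_1)}$ for the error variance, and $n^{-\max(a_0,a_1)}$ for the constant coefficients. The pointwise rate for a general covariance surface is also found. Thus the constant coefficients are root-$n$ estimable exactly when $2s+\gamma\ge d/2$, which goes below the classical barrier $s=d/4$. When $4s<d<4s+2\gamma$, the generalized least squares efficiency bound cannot be attained. We find the sharp bound at Gaussian laws and attain it with a weight matrix whose diagonal is zero.

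## 1. Introduction

The partially linear varying coefficient (PLVC) model is a standard tool for longitudinal data, and its efficient use depends on the within-subject covariance. Reference [1] estimates two variance components from spline residuals and inserts them in a penalized estimating equation. It states root-$n$ normality for the variance components and the constant coefficients when the coefficient functions are twice differentiable, and it proposes more general covariances for future work. For related theory with smooth functions, see [2] on random effect covariances, [3] [4] on semiparametric efficiency, and [5] [6] on covariance surfaces.

In that theory the unknown functions have no first-order effect on covariance estimation. For independent data, much is known about when this fails. Residual variances and covariances have the benchmark rate $n^{-a_0}$, which is slower than root-$n$ when $s<d/4$. See [7]-[9], and see [10] for fixed designs and [11] [12] for rough design densities. These results concern two residuals at the *same* index value. A within-subject covariance involves two *different, dependent* index values.

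In this article we show that products across visits obey a different rate, which depends on the smoothness of the joint design. This gives sharp rates for the variance components and the covariance surface. It also changes the theory of the constant coefficients. Repeated visits permit root-$n$ estimation with arbitrarily rough Hölder functions if $\gamma\ge d/2$. Below $s=d/4$, however, inverse-covariance weighting no longer determines the efficiency bound. To our knowledge, neither these rates for $\gamma>0$ nor this second bound has been published.

Several ingredients are borrowed. Undersmoothed fits on separate folds, also with unequal resolutions, appear in [13]-[15]. Covariates from other periods serve as instruments in [16]. Our lower bounds use bounded variables with Gaussian moments, as in [9] [10]. They also use weights whose squares sum to one and a graph of nearby observations, as in [11]. The main additional step is a perturbation of the joint design over about $\log n$ scales, with the algebraic form of Smolyak's formula [17].

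Section 2 contains the estimators and theorems. Section 3 gives the algorithm and its tuning, Section 4 evaluates two examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Estimation and Asymptotic Property

### 2.1. Estimating Equation

For independent, identically distributed subjects $i=1,\dots,n$ and visits $j=1,\dots,m$, let
$$Y_{ij}=X_{ij}^{\mathrm T}\beta+Z_{ij}^{\mathrm T}\theta(U_{ij})+e_{ij},\qquad X_{ij}=\mu(U_{ij})^{\mathrm T}Z_{ij}+\eta_{ij}.\tag{1}$$
Here $X_{ij}\in\mathbb R^q$, $U_{ij}\in[0,1]^d$, and $Z_{ij}\in\mathbb R^p$ has first coordinate 1. Let $w_j$ and $w_{jk}$ be the densities of $U_{ij}$ and $(U_{ij},U_{ik})$, and put
$$G_j(u)=w_j(u)E(Z_{ij}Z_{ij}^{\mathrm T}\mid U_{ij}=u),$$
$$G_{jk}(u,u')=w_{jk}(u,u')E(Z_{ij}Z_{ik}^{\mathrm T}\mid U_{ij}=u,U_{ik}=u').$$

Each coordinate $W_{ij}$ of $(Y_{ij},X_{ij}^{\mathrm T})$ has a varying coefficient regression $Z_{ij}^{\mathrm T}\vartheta(U_{ij})$. The errors of these regressions form the vector $\zeta_{ij}=(\eta_{ij}^{\mathrm T}\beta+e_{ij},\eta_{ij}^{\mathrm T})^{\mathrm T}$. With $\Gamma_{jk}=E\zeta_{ij}\zeta_{ik}^{\mathrm T}$ and $c_\beta=(1,-\beta^{\mathrm T})^{\mathrm T}$,
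$$\Gamma_{jk}^{XY}=\Gamma_{jk}^{XX}\beta,\qquad \Omega_{jk}:=Ee_{ij}e_{ik}=c_\beta^{\mathrm T}\Gamma_{jk}c_\beta.\tag{2}$$

Let $\Pi_h$ be the $L^2$ projection onto piecewise polynomials on dyadic cubes of side $h$, of a fixed degree at least $s+3\gamma+\kappa$, with $\kappa$ as in (C2) below. Given a set $F$ of subjects, update a fit $g$ by
$$g\longmapsto g+\frac1{|F|}\sum_{i\in F}\Pi_h(\cdot,U_{ij})\hat G_j(U_{ij})^{-1}Z_{ij}\{W_{ij}-Z_{ij}^{\mathrm T}g(U_{ij})\}.\tag{3}$$

Split the subjects into ten nearly equal folds. The first gives the estimators $\hat G_j$ of Section 3. On the next four, fit visit $j$ by four updates from zero, with sides $h,h,h,h$. On the following four, fit visit $k$ with sides $h,h,h,h'$, where $h'\le h$. Compute the two residual vectors $\hat\zeta_{ij},\hat\zeta'_{ik}$ on the last fold. Rotating the folds gives residuals for all subjects. For a weight function $\varphi$, set
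$$\hat\Gamma_{jk}[\varphi]=\frac1n\sum_i\varphi(U_{ij},U_{ik})\hat\zeta_{ij}\hat\zeta_{ik}'^{\mathrm T},\qquad \hat\Gamma_{jk}=\hat\Gamma_{jk}[1].$$

For an $m\times m$ weight matrix $A$, consider the equation
$$\sum_{j,k}A_{jk}(\hat\Gamma^{XY}_{jk}-\hat\Gamma^{XX}_{jk}\beta)=0.\tag{4}$$
The cross-visit estimator $\hat\beta$ uses $A=(1_m1_m^{\mathrm T}-I_m)/\{m(m-1)\}$, and the same-visit estimator $\hat\beta_I$ uses $A=I_m/m$. With $M$ the constant of Section 2.3, we set either estimator to zero if its coefficient matrix has a singular value below $1/(2M)$, and project it onto $\{|\beta|\le2M\}$.

### 2.2. Estimators of the Variance Components

Estimate $\Omega_{jk}$ from (2), using $\hat\beta$ if $a_1\ge a_0$ and $\hat\beta_I$ otherwise. Let $\hat\sigma_v^2$ be the average off-diagonal entry of $\hat\Omega$, and let $\hat\sigma_v^2+\hat\sigma_\varepsilon^2$ be the average diagonal entry. The solution of (4) with $A=\hat\Omega^{-1}$ is denoted by $\hat\beta_{\rm GLS}$.

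To estimate an $\alpha$-smooth covariance surface at $(u_0,u_0')$, put $x=(u-u_0,u'-u_0')/b$. Let $\ell(x)$ list the monomials of degree less than $\alpha$, starting with 1. Let $K\ge0$ be smooth, compactly supported and at least 1 on $[-1,1]^{2d}$. Collect in a vector $\hat y$ the numbers $c_{\hat\beta}^{\mathrm T}\hat\Gamma_{12}[\varphi]c_{\hat\beta}$, as $\varphi$ runs over the entries of $b^{-2d}K(x)\ell(x)$.

Under (C3) below, $\Lambda=E\,b^{-2d}K\ell\ell^{\mathrm T}$, evaluated at $(U_{i1},U_{i2})$, has eigenvalues above a known $c>0$. Let $\hat\Lambda$ be its sample version, with smaller eigenvalues raised to $c$. The estimator is the first coordinate of $\hat\Lambda^{-1}\hat y$.

### 2.3. Asymptotic Properties about the Estimators

Write $C^t$ for the Hölder space in which derivatives of order $\lceil t\rceil-1$ have Hölder exponent $t-\lceil t\rceil+1$. Fix $m\ge2$, $p,q,d\ge1$, $s,\gamma>0$, and a sufficiently large constant $M$.

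(C1) $|\beta|$, $\|\theta\|_{C^s}$ and $\|\mu\|_{C^s}$ are at most $M$.

(C2) $|Z_{ij}|\le M$, $G_j\succeq I/M$ and $\|G_j\|_{C^\kappa}\le M$, for a fixed $\kappa\ge\min(2s+2\gamma,d)$.

(C3) For $j\ne k$, $w_{jk}\ge1/M$ and $\|G_{jk}\|_{C^\gamma}\le M$.

(C4) $E(\eta_i\mid Z_i,U_i)=0$ and $E(e_i\mid X_i,Z_i,U_i)=0$. The fourth moments of $|\eta_{ij}|$ and $e_{ij}$ given $(Z_i,U_i)$ are at most $M$. Also $E\eta_{ij}\eta_{ik}^{\mathrm T}=\Sigma_b+1\{j=k\}\Sigma_w$, with $\Sigma_b\succeq I/M$.

For a scalar index, the smoothness in (C2) holds whenever $G_j$ is Lipschitz. Condition (C4) requires the regression of $X_{ij}$ to involve only the current visit, an assumption of the type discussed in [18]. We consider two covariance models.

(C5) $e_{ij}=v_i+\varepsilon_{ij}$, where $v_i$ and the identically distributed $\varepsilon_{ij}$ are centered, mutually independent and independent of the covariates, with variances $\sigma_v^2$ and $\sigma_\varepsilon^2$.

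(C5′) For $j\ne k$, $E(e_{ij}e_{ik}\mid X_i,Z_i,U_i)=R(U_{ij},U_{ik})$, where $R$ is a covariance kernel with $\|R\|_{C^\alpha}\le M$.

Let $\mathcal P$ be the class of laws satisfying (C1)-(C5), and let $\mathcal P_\alpha$ be the class with (C5′) in place of (C5). Write $\mathcal R_n(\psi)=\inf_{\hat\psi}\sup_P(E_P|\hat\psi-\psi|^2)^{1/2}$, and put
$$\omega=2+2d/\alpha,\qquad r_n=\max\big\{n^{-1/\omega},\ n^{-(3s+2\gamma)/\{d+\omega(s+\gamma)\}}\big\}.\tag{5}$$
We let $\alpha=\infty$ stand for a constant covariance, so that $\omega=2$ and $r_n=n^{-a_1}$.

**Theorem 1.** i) Over $\mathcal P$,
$$\mathcal R_n(\sigma_v^2)\asymp n^{-a_1},\qquad \mathcal R_n(\sigma_v^2+\sigma_\varepsilon^2)\asymp n^{-a_0},\qquad \mathcal R_n(\sigma_\varepsilon^2)\asymp n^{-\min(a_0,a_1)}.$$

ii) Over $\mathcal P_\alpha$, for $0<\alpha<\infty$ and every fixed $(u_0,u_0')$, $\mathcal R_n\{R(u_0,u_0')\}\asymp r_n$.

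The two exponents combine in the opposite way for the constant coefficients.

**Theorem 2.** Over $\mathcal P$, $\mathcal R_n(\beta)\asymp n^{-\max(a_0,a_1)}$. In particular, the rate is $n^{-1/2}$ if and only if $2s+\gamma\ge d/2$. The upper bound needs only (C1)-(C4).

The estimators above attain all these rates, and all the lower bounds hold with Gaussian errors.

**Remark 1.** The rate in Theorem 2 is also the order of the smallest selectable coefficient. If $t_nn^{\max(a_0,a_1)}\to\infty$, thresholding at $t_n$ recovers the support of $\beta$ with probability tending to one, provided that its nonzero entries exceed $2t_n$ in absolute value. Conversely, no test consistently separates $\beta_1=0$ from $|\beta_1|\ge cn^{-\max(a_0,a_1)}$ when $c$ is small.

We turn to efficiency. Put $\lambda=\sigma_\varepsilon^2+m\sigma_v^2$, $\Sigma_m=\Sigma_w+m\Sigma_b$, and
$$V_0=\Big\{\frac{\Sigma_m}\lambda+\frac{(m-1)\Sigma_w}{\sigma_\varepsilon^2}\Big\}^{-1},\qquad V_1=\frac1{m^2}\Sigma_b^{-1}\Big\{\lambda\Sigma_m+\frac{\sigma_\varepsilon^2\Sigma_w}{m-1}\Big\}\Sigma_b^{-1}.$$
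The matrix $V_0$ is the classical bound.

**Theorem 3.** Assume (C1)-(C5).

i) If $2s+\gamma>d/2$, then, uniformly over $\mathcal P$,
$$\sqrt n(\hat\beta-\beta)=\frac{\Sigma_b^{-1}}{m(m-1)\sqrt n}\sum_i\sum_{j\ne k}\eta_{ij}e_{ik}+o_P(1).\tag{6}$$
At each law, $\sqrt n(\hat\beta-\beta)\to N(0,V_1)$ and
$$\sqrt n(\hat\sigma_v^2-\sigma_v^2)\to N\Big(0,\operatorname{Var}(v_1^2)+\frac{4\sigma_v^2\sigma_\varepsilon^2}m+\frac{2\sigma_\varepsilon^4}{m(m-1)}\Big).$$

ii) If $4s>d$ and $\sigma_\varepsilon^2>0$, then $\sqrt n(\hat\beta_{\rm GLS}-\beta)\to N(0,V_0)$.

**Theorem 4.** Let $4s<d$. Let $P_0\in\mathcal P$ have jointly Gaussian $(\eta_i,v_i,\varepsilon_i)$, independent of $(Z_i,U_i)$, with $\Sigma_w\succ0$, $\sigma_\varepsilon^2>0$, and strict inequalities in (C1) and (C4). Let $\mathcal N$ be any fixed neighborhood of $P_0$ in the parameters $(\beta,\theta,\mu,\Sigma_w,\sigma_\varepsilon^2)$, with the $C^s$ norm for the functions. Then, for every estimator $\tilde\beta$ and every $c\in\mathbb R^q$,
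$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal N\cap\mathcal P}nE_P\{c^{\mathrm T}(\tilde\beta-\beta)\}^2\ge c^{\mathrm T}V_1c.$$
Moreover, $V_1-V_0$ is positive definite.

Hence $V_1$ is the sharp efficiency bound at these laws throughout $4s<d<4s+2\gamma$.

## 3. Practical Computational Issues

**Step 1.** On the first fold, average $\Pi_{h_*}(\cdot,U_{ij})Z_{ij}Z_{ij}^{\mathrm T}$, with $h_*\asymp(\log n/n)^{1/(2\kappa+d)}$. Among symmetric matrix functions obeying the bounds on $G_j$ in (C2), let $\hat G_j$ be nearest to this average in supremum norm, up to $1/n$.

**Step 2.** Compute the fits (3) and the matrices $\hat\Gamma_{jk}[\varphi]$.

**Step 3.** Solve (4) and compute the covariance estimators.

For Theorems 1 and 2, take $h\asymp n^{-1/d}$ with $nh^d\ge1$, and choose $h'\le h$ as follows.

- For $j\ne k$, if $\omega(2s+\gamma)>d$, first multiply $s$ and $\gamma$ by the common factor that gives equality. This leaves $r_n$ unchanged. Then take $h^sh'^{\,s+\gamma}\asymp r_n$ and $b=r_n^{1/\alpha}$. Unweighted products use $\alpha=\infty$ and $b=1$.
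- For $j=k$, replace $s$ by $\min(s,d/4)$ and take $h'\asymp n^{-2/(d+4s)}$.

For Theorem 3, take $h=h'\asymp(\log n/n)^{1/d}$.

**Remark 2.** No cellwise sample Gram matrix is inverted in (3). This matters because most cells of side $h'$ are empty in the slow regime.

## 4. Illustration

The following numbers are evaluations of the formulas, not simulations.

**Example 1.** Let $d=1$ and $s=0.1$. Table 1 gives the minimax exponents.

**Table 1.** Exponents of $1/n$ in the minimax rates.

| $\gamma$ | $\sigma_v^2$ | $\sigma_v^2+\sigma_\varepsilon^2$ | $\sigma_\varepsilon^2$ | $\beta$ |
|---|---|---|---|---|
| 0.01 | 0.262 | 0.286 | 0.262 | 0.286 |
| 0.1 | 0.357 | 0.286 | 0.286 | 0.357 |
| $\ge0.3$ | 0.5 | 0.286 | 0.286 | 0.5 |

**Example 2.** Take $m=3$ and $(\sigma_v^2,\sigma_\varepsilon^2)=(2,0.5)$ as in [1], with $d=q=1$, $\gamma=1$ and $\Sigma_b=\Sigma_w=1$. Root-$n$ estimation of $\beta$ is possible for every $s>0$. The Gaussian efficiency bound is $13/60$ for $s>1/4$ and $35/12$ for $s<1/4$, more than thirteen times as large.

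## 5. Conclusion and Discussion

Rough coefficient functions can imitate white noise, so they contaminate products of residuals from one visit. To imitate a covariance between visits they must also align with the joint design, and its smoothness limits that alignment. This difference accounts for the two exponents and the two efficiency bounds.

Our tuning uses the smoothness orders, and $m,p,q$ are fixed. We have not treated adaptation, growing $m$, selection among the functions $\theta_l$, or the efficiency bound on the boundaries $4s=d$ and $4s+2\gamma=d$.

## References

[1] Li, W. (2016) Efficient Shrinkage Estimation about the Partially Linear Varying Coefficient Model with Random Effect for Longitudinal Data. *Open Journal of Statistics*, **6**.

[2] Sun, Y., Zhang, W. and Tong, H. (2007) Estimation of the Covariance Matrix of Random Effects in Longitudinal Studies. *Annals of Statistics*, **35**, 2795-2814.

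[3] Wang, N., Carroll, R.J. and Lin, X. (2005) Efficient Semiparametric Marginal Estimation for Longitudinal/Clustered Data. *Journal of the American Statistical Association*, **100**, 147-157.

[4] Cheng, M.-Y., Honda, T. and Li, J. (2016) Efficient Estimation in Semivarying Coefficient Models for Longitudinal/Clustered Data. *Annals of Statistics*, **44**, 1988-2017.

[5] Zhang, X. and Wang, J.-L. (2016) From Sparse to Dense Functional Data and Beyond. *Annals of Statistics*, **44**, 2281-2321.

[6] Yan, S. and Yao, F. (2026) Functional Principal Component Analysis: Minimax Optimality from Sparse to Dense Designs and Beyond. arXiv:2611.24228.

[7] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008) Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals. *IMS Collections*, **2**, 335-421.

[8] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009) Semiparametric Minimax Rates. *Electronic Journal of Statistics*, **3**, 1305-1321.

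[9] Shen, Y., Gao, C., Witten, D. and Han, F. (2020) Optimal Estimation of Variance in Nonparametric Regression with Random Design. *Annals of Statistics*, **48**, 3589-3618.

[10] Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008) Effect of Mean on Variance Function Estimation in Nonparametric Regression. *Annals of Statistics*, **36**, 646-664.

[11] Aronow, P.M. and Lopatto, P. (2026) Nearly-Minimax Variance Estimation under Rough Random Design. arXiv:2607.13170.

[12] Dobriban, E., Mukherjee, R., Robins, J.M. and Wang, Z. (2026) Improved Variance Estimation in Homoskedastic Nonparametric Random-Design Regression via a Two-Scale Approach. arXiv:2609.08783.

[13] Newey, W.K. and Robins, J.M. (2018) Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation. arXiv:1801.09138.

[14] McGrath, S. and Mukherjee, R. (2022) Nuisance Function Tuning and Sample Splitting for Optimally Estimating a Doubly Robust Functional. arXiv:2212.14857.

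[15] McClean, A., Balakrishnan, S., Kennedy, E.H. and Wasserman, L. (2024) Double Cross-Fit Doubly Robust Estimators: Beyond Series Regression. arXiv:2403.15175.

[16] Griliches, Z. and Hausman, J.A. (1986) Errors in Variables in Panel Data. *Journal of Econometrics*, **31**, 93-118.

[17] Smolyak, S.A. (1963) Quadrature and Interpolation Formulas for Tensor Products of Certain Classes of Functions. *Soviet Mathematics Doklady*, **4**, 240-243.

[18] Pepe, M.S. and Anderson, G.L. (1994) A Cautionary Note on Inference for Marginal Regression Models with Longitudinal Data and General Correlated Response Data. *Communications in Statistics: Simulation and Computation*, **23**, 939-951.

[19] van der Vaart, A.W. (1998) *Asymptotic Statistics*. Cambridge University Press.

## Appendix

Constants depend only on the fixed model parameters, and $n$ is large.

### A.1. The Residual Products

Put $\Psi_j=I-\hat G_j^{-1}G_j$ and $\iota=C(\log n/n)^{\kappa/(2\kappa+d)}$. Always $\|\Psi_j\|_{C^\kappa}\le C$. Bernstein's inequality and a union bound over the cells in Step 1 give $\max_j\|\Psi_j\|_\infty\le\iota$ with probability at least $1-n^{-2}$.

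We condition on the first fold and assume this event. Off the event, the biases below are bounded and the variance calculations remain valid, so for our tunings its contribution to the mean squared error is $O(n^{-2})$. It suffices to treat one rotation of the folds.

**Lemma 1.** Suppose $nh^d\ge1$, $h'\le h$ and $\iota^2\lesssim h^s$. Let $D=\vartheta-g$ after updates with sides $h,h,h,h'$, and let $\bar D=ED$. Then, for deterministic $\psi$,
$$\operatorname{Var}\int\psi^{\mathrm T}D\lesssim\frac{\|\psi\|_2^2}n,\qquad \sup_uE|D(u)|^2\lesssim h^{2s}+\frac1{nh'^d},\tag{A.1}$$
and, in supremum norm,
$$\bar D=(I-\Pi_{h'})\vartheta+\Pi_{h'}\{\Psi(I-\Pi_h)\vartheta\}+O(\iota^2h^s).\tag{A.2}$$

*Proof.* Let $D_r$ be the error after $r$ updates, and let $\Pi$ be the projection in update $r$. The previous fit is in the range of $\Pi$, so
$$E(D_r\mid D_{r-1})=(I-\Pi)\vartheta+\Pi(\Psi D_{r-1}).$$
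The projections are bounded in supremum norm, and $\|(I-\Pi_h)\vartheta\|_\infty\lesssim h^s$. Hence $ED_1=O(h^s+\iota)$, $ED_2=O(h^s)$, and $ED_3=(I-\Pi_h)\vartheta+O(\iota h^s)$. This gives (A.2).

By the conditional variance formula,
$$\operatorname{Var}\int\psi^{\mathrm T}D_r\le\frac Cn\int|\Pi\psi|^2(1+E|D_{r-1}|^2)+\operatorname{Var}\int(\Psi^{\mathrm T}\Pi\psi)^{\mathrm T}D_{r-1}.$$
Also $D_r-ED_r$ is in the range of $\Pi$, and $\|\Pi_h(u,\cdot)\|_2^2\lesssim h^{-d}$. Induction gives the variance bound at each step and $\sup_uE|D_r(u)|^2\le C$ for $r\le3$. This proves (A.1). ∎

Let $\tilde\Gamma_{jk}[\varphi]$ be the statistic computed from the true errors.

**Lemma 2.** Assume the conditions of Lemma 1. Let either $\varphi=b=1$, or $j\ne k$ and $\varphi$ be a weight from Section 2.2 with $b^2\gtrsim h$. Put $v=h^{2s}+1/(nh^d)$ and $v'=h^{2s}+1/(nh'^d)$. Then
$$E|\hat\Gamma_{jk}[\varphi]-\tilde\Gamma_{jk}[\varphi]|^2\lesssim\frac{v+v'+vv'}{nb^{2d}}+B^2,$$
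where
$$B=\begin{cases}h^sh'^{\,s+\gamma}+h^{2s}(h^\kappa+\iota h^\gamma+\iota^2),&j\ne k,\\ h'^{\,2s}+\iota h^{2s},&j=k.\end{cases}$$

*Proof.* Fix an entry, and let $D,D'$ be the independent errors of the two fits. The terms containing one true error have conditional mean zero and variance $O\{(v+v')/(nb^{2d})\}$. The remaining term fluctuates with variance $O\{vv'/(nb^{2d})\}$ around
$$\mathcal B(D,D')=\iint\varphi(u,u')D(u)^{\mathrm T}G_{jk}(u,u')D'(u')\,du\,du'.$$
For $j=k$, read $\mathcal B(D,D')=\int D^{\mathrm T}G_jD'$. By (A.1) and the Cauchy–Schwarz inequality, $\mathcal B(D,D'-\bar D')$ and $\mathcal B(D-\bar D,\bar D')$ have second moments $O\{(v+v')/(nb^{2d})\}$. It remains to bound $\mathcal B(\bar D,\bar D')$. Note that $\|\bar D\|_\infty\lesssim h^s$.

Let $j\ne k$, fix $u$, and put $\psi=b^{2d}h^{-s}\varphi(u,\cdot)G_{jk}(u,\cdot)^{\mathrm T}\bar D(u)$. This function is bounded. On a cell of side $t\le h$ it is within $O(t^\gamma)$ of a polynomial of degree at most $3\gamma$, because $(t/b)^{2\gamma}\lesssim t^\gamma$. By (A.2), the average of $\psi^{\mathrm T}\bar D'$ over an $h$-cell is the average of
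$$\psi^{\mathrm T}(I-\Pi_{h'})\vartheta'+(\Psi_k^{\mathrm T}\Pi_{h'}\psi)^{\mathrm T}(I-\Pi_h)\vartheta'+O(\iota^2h^s).$$
Orthogonality to polynomials bounds the first average by $Ch'^{\,s+\gamma}$. On the cell, $\Pi_{h'}\psi$ is within $O(h^\gamma)$ of a bounded polynomial. The matrix $\Psi_k$ is bounded by $\iota$ and is within $O(h^\kappa)$ of a polynomial. So the second average is $O\{h^s(h^\kappa+\iota h^\gamma)\}$. The relevant values of $u$, and the relevant cells, each fill volume $O(b^d)$. Integration gives $B$.

Let $j=k$. On an $h$-cell, $\bar D$ is a Taylor remainder of $\vartheta$ plus a polynomial of size $O(h^s)$. Its $C^s$ norm on that cell is therefore bounded, and so is that of $G_j\bar D$; here $\kappa\ge s$, since we only use $s\le d/2$. Now (A.2) and orthogonality give $B$. ∎

### A.2. Upper Bounds in Theorems 1 and 2

Lowering $s$ and $\gamma$ enlarges the class, up to constants.

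For $j\ne k$ we may thus assume $\omega(2s+\gamma)\le d$. Put $t=s+\gamma$ and $y=n^{-1/(d+2t)}$. Then $t<d/2$, $\kappa\ge2t$, $h\lesssim y$ and $\iota\lesssim y^t$. In particular $\iota^2\lesssim n^{-t/d}\lesssim h^s$. Each of $h^{2s+\kappa}$, $\iota h^{2s+\gamma}$ and $\iota^2h^{2s}$ is $O(y^{s+2t})=O(r_n)$, so $B\lesssim r_n$.

From (5), $r_n\lesssim h^{2s+\gamma}$, so the choice $h'\le h$ is possible. Also $b^2\gtrsim h$ and $n^2h'^dr_n^\omega\asymp1$. Hence the variance term in Lemma 2 is $O(r_n^2)$. So is the variance of $\tilde\Gamma_{jk}[\varphi]$, which is $O\{1/(nb^{2d})\}$.

For $j=k$ we may assume $4s\le d$. Then $\kappa\ge2s$ and $\iota\lesssim(\log n/n)^{2s/(d+4s)}$. Consequently $\iota^2\lesssim h^s$, $B\lesssim n^{-a_0}$ and $v'/n\lesssim n^{-2a_0}$.

Thus $\Gamma_{jk}$ is estimated at rate $n^{-a_1}$ for $j\ne k$, and at rate $n^{-a_0}$ for $j=k$. The population coefficient matrices of $\hat\beta$ and $\hat\beta_I$ are $\Sigma_b$ and $\Sigma_b+\Sigma_w$, both at least $I/M$. With our truncation, each estimator's error is at most $C$ times the error of the blocks that it uses. The upper bound in Theorem 2 follows, and (2) gives those in Theorem 1 i).

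For the surface, $\hat y$ estimates $y_0=E\,b^{-2d}K\ell R$, and $\hat\Lambda$ estimates $\Lambda$, both with root mean squared error $O(r_n)$. By Taylor's theorem, the first coordinate of $\Lambda^{-1}y_0$ is $R(u_0,u_0')+O(b^\alpha)$. This gives the upper bound in Theorem 1 ii). ∎

### A.3. Proof of Theorem 3

If $2s+\gamma>d/2$, lower the two orders so that $s+\gamma\le d/2<2s+\gamma$. As above, $\iota^2\lesssim h^{s+\gamma}$. In Lemma 2 we then have $v=v'\to0$ and $B\lesssim h^{2s+\gamma}=o(n^{-1/2})$. Hence $\hat\Gamma_{jk}-\tilde\Gamma_{jk}=o_P(n^{-1/2})$ uniformly, for $j\ne k$. If $4s>d$, the same holds for $j=k$, after lowering $s$ into $(d/4,d/2]$.

This gives (6). The matrix $1_m1_m^{\mathrm T}-I_m$ has eigenvalue $m-1$ on $1_m$ and $-1$ on its orthogonal complement. Therefore
$$\operatorname{Var}\sum_{j\ne k}\eta_{ij}e_{ik}=(m-1)^2\lambda\Sigma_m+(m-1)\sigma_\varepsilon^2\Sigma_w,$$
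which yields $V_1$.

The derivative of $c_\beta^{\mathrm T}\Gamma_{jk}c_\beta$ in $\beta$, with $\Gamma_{jk}$ fixed, vanishes at the truth. So $\hat\sigma_v^2$ is the average of $e_{ij}e_{ik}$ over $i$ and $j\ne k$, up to $o_P(n^{-1/2})$. For one subject this average is the sum of the uncorrelated terms $v_i^2$, $2v_i\bar\varepsilon_i$ and $\sum_{j\ne k}\varepsilon_{ij}\varepsilon_{ik}/\{m(m-1)\}$, giving the stated variance.

For ii), $\hat\Omega$ is consistent. The limiting coefficient matrix in (4) and the variance of $\sum_{j,k}(\Omega^{-1})_{jk}\eta_{ij}e_{ik}$ both equal $V_0^{-1}$. ∎

### A.4. Random Fields and Imitation of White Noise

Fix an integer $Q\ge\max(2,2d/s)$. Gauss–Hermite quadrature provides a bounded symmetric variable $\xi$ whose first $Q$ moments are standard normal. Take a smooth $\chi$, supported in $(-1,1)^d$, with $\sum_{c\in\mathbb Z^d}\chi(u-c)^2=1$. Number the pairs $j<k$ by $\pi=1,\dots,m'$, where $m'=m(m-1)/2$, and let $\mathbf e$ be the first coordinate vector.

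For a small dyadic $h$, a *field of scale $h$ and type $\pi$* is
$$A(u)=\sum_c\xi_c\chi(u/h-c),\qquad \xi_{c+2^{-\pi}h^{-1}\mathbf e}=-\xi_c,$$
where the $\xi_c$ are otherwise independent copies of $\xi$. It has the following properties.

- $A$ is bounded, and $\|A\|_{C^t}\lesssim h^{-t}$.
- $A(u+2^{-\pi}\mathbf e)=-A(u)$.
- Each $A(u)$ has the first $Q$ standard normal moments.

From now on, distance means supremum distance modulo $2^{-m'}\mathbf e\mathbb Z$. Field values at distance at least $2h$ use disjoint sets of independent variables.

Join two subjects if they have points at distance less than $2h$. Call a design *regular* if any two points of the same subject are at distance at least $4h$. If the pair densities are bounded, a design fails to be regular with probability $O(nh^d)$.

Suppose that two laws have the same design marginal, and that their conditional response laws factor over the components $\mathcal K$ of this graph. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
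$$\mathrm{TV}\le Cnh^d+\Big\{E\,1_{\rm regular}\sum_{\mathcal K}\chi^2_{\mathcal K}\Big\}^{1/2}.\tag{A.3}$$

**Lemma 3.** Let the subjects be independent with bounded pair densities, and fix $C_1$. Condition on the designs of at most three specified subjects, and let $k$ be the number of other subjects connected to them. If $nh^d$ is below a small constant, then $EC_1^k\le C$.

*Proof.* If at least $r$ others are connected, some $r$ of them form a forest rooted at the specified subjects. Choose these subjects and their parents, and integrate from the leaves. The probability is at most $\binom nr(r+3)^r(Ch^d)^r\le e^3(Cenh^d)^r$. ∎

For a component of $k$ subjects, write $O_*(x)$ for a function bounded on all of $\mathbb C^{mk}$ by
$$x\exp\{Ck+C|z|_1+o(1)|z|^2\},$$
where $o(1)$ depends only on $n$. The dot product below is bilinear.

**Lemma 4.** Let $p_\pm$ be mixtures of normal densities on $\mathbb R^{mk}$, with bounded mean coordinates and covariances $I+o(1)$ in operator norm. Put $F_\pm(z)=\int e^{z\cdot y-z\cdot z/2}p_\pm(y)\,dy$. If $F_+-F_-=O_*(x)$, then $\chi^2(p_+,p_-)\le C^kx^2$.

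*Proof.* Let $N$ be standard normal with density $p_0$. Fourier inversion gives $p_\pm(y)=p_0(y)EF_\pm(y+\mathrm iN)$. Since $|F_+-F_-|\le xC^ke^{|z|^2/10}$, we get $|p_+-p_-|\le xC^kp_0e^{|y|^2/10}$. Also $p_-\ge C^{-k}p_0e^{-|y|^2/10}$. Finally, $\int p_0e^{3|y|^2/10}\le C^k$. ∎

**Lemma 5.** Let $4s<d$, let $A$ have scale $h\asymp n^{-2/(d+4s)}$, and let $\delta^2=O(n^{-a_0})$. Then $\|\delta A\|_{C^s}\lesssim\delta n^{a_0/2}$. For independent subjects with bounded pair densities, and independent standard normal $N_{ij}$, the laws of
$$(U_{ij},\ \delta A(U_{ij})+N_{ij})_{i,j}\quad\text{and}\quad(U_{ij},\ \sqrt{1+\delta^2}\,N_{ij})_{i,j}$$
are within $C\delta^2n^{a_0}+o(1)$ in total variation.

*Proof.* The norm bound follows from $h^{-s}\asymp n^{a_0/2}$. On a component the transforms are $Ee^{\delta z\cdot A}$ and $e^{\delta^2z\cdot z/2}$. Both are $1+O_*(\delta^2)$, by symmetry. For an isolated subject in a regular design, the field values are independent, so the difference is $O_*(\delta^Q)=O_*(1/n)$. By Lemmas 3 and 4, the expectation in (A.3) is $O(n^{-1}+\delta^4n^2h^d)$. Here $n^2h^d\asymp n^{2a_0}$ and $nh^d\to0$. ∎

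Multiplying responses by a fixed vector and adding conditionally independent noise cannot increase total variation. Thus, when the errors are Gaussian with covariance bounded below, $\delta A(U_{ij})$ may be replaced by white noise of variance $\delta^2$ in any fixed response direction, at a cost of the same order.

### A.5. Imitation of a Covariance between Visits

For $\alpha=\infty$, put $\phi\equiv1$ and $b=1$. For $\alpha<\infty$ and small $\rho>0$, put $b=C\rho^{1/\alpha}$. Choose a smooth $\phi$ with values in $[0,1]$ and period $2^{-m'}\mathbf e$, equal to 1 at $u_0,u_0'$, supported within distance $b$ of them, and with $r$th derivatives $O(b^{-r})$. Take $C$ so large that $\|\rho\,\phi\otimes\phi\|_{C^\alpha}\le1$.

Let $\Xi_i^\pm$ have unit diagonal and off-diagonal entries $\mp\rho\,\phi(U_{ij})\phi(U_{ik})$.

**Lemma 6.** Suppose $\omega(2s+\gamma)<d$, and let $c>0$ be small. Let $\rho=cr_n$, or $0<\rho\le cr_n$ if $\alpha=\infty$. There are two priors on pairs $(f,g)$ with these properties.

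i) $\|f\|_{C^s}\le1$, and $g$ is a density on $[0,1]^{md}$ with uniform single-visit marginals and $\|w_{jk}-1\|_{C^\gamma}\le1/2$.

ii) If $U_i\sim g$ and $W_i\mid U_i\sim N\{(f(U_{ij}))_j,\Xi_i^\pm\}$ independently, then the two mixture laws of $(U_i,W_i)_{i\le n}$ are within $1/4$ in total variation.

*Proof.* **Step 1: Scales.** Fix a small $\nu>0$. The constants $C$ below do not depend on $\nu$. Choose a dyadic $h_0$ with $2^{-d}\nu<nh_0^d\le\nu$. With $\varsigma=\gamma/(s+3)$, define for $0\le l\le L$
$$h_l=h_02^{-l-\lfloor\varsigma\min(l,L/2)\rfloor},\qquad \varpi_l=2^{-\varsigma\min(l,L-l)},\qquad \delta_l=c_0\varpi_lh_l^s.$$
Put $\rho_L=h_0^sh_L^{s+\gamma}$, and let $L$ be the smallest integer with $n^2h_L^d\rho_L^\omega\le1$. For fixed $\nu$, we have $L\asymp\log n$ and $\rho_L\asymp r_n$. Choosing $c$ after $\nu$, we can make $\rho/\rho_L$ as small as we wish.

For $l+l'\in\{L-1,L\}$,
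$$h_lh_{l'}\asymp h_0h_L\varpi_l,\qquad \min(h_l,h_{l'})^{-\gamma}\asymp h_L^{-\gamma}\varpi_l^{s+3}.\tag{A.4}$$
Put $c_{ll'}=\rho/(\delta_l\delta_{l'})$ for these indices. Since $\sum_l\varpi_l\le C$,
$$\sum c_{ll'}\min(h_l,h_{l'})^{-\gamma}\le C\rho/\rho_L.\tag{A.5}$$

**Step 2: Priors.** For sequences indexed by $0,\dots,L$, define
$$\langle x,y\rangle=\sum_{l+l'=L}x_ly_{l'}-\sum_{l+l'=L-1}x_ly_{l'}.$$
If $x_l=z+\tilde x_l$ and $y_l=z'+\tilde y_l$, telescoping gives
$$\langle x,y\rangle=zz'+z'\tilde x_L+z\tilde y_L+\langle\tilde x,\tilde y\rangle.\tag{A.6}$$

Take independent fields $A_l^{\pi r},B_l^{\pi r}$ of scale $h_l$ and type $\pi$, for $r=1,\dots,Q$. Write $\tanh x=\sum t_rx^r$, and put $\tau(x_1,\dots,x_Q)=\sum_{r\le Q}t_rx_1\cdots x_r$. This polynomial is odd and is affine in each argument. Define
$$f=\sum_{\pi,r,l}\delta_l(A_l^{\pi r}+B_l^{\pi r}),$$
$$S^{\pi r}(u,u')=\rho\,\phi(u)\phi(u')\big\langle(A_l^{\pi r}(u)/\delta_l)_l,\ (B_l^{\pi r}(u')/\delta_l)_l\big\rangle,$$
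$$H^\pi=\tau(S^{\pi1},\dots,S^{\pi Q}),\qquad g_\pm=\prod_{\pi=(j,k)}\{1\pm H^\pi(u_j,u_k)\}.$$
For small $c_0$, $\|f\|_{C^s}\le1$. Since $b\ge h_0$, (A.5) gives $\|H^\pi\|_{C^\gamma}\le1/2$.

Consider a nonempty product of distinct $H^\pi$ that involve $u_j$, and take the smallest $\pi$ in it. Shifting $u_j$ by $2^{-\pi}\mathbf e$ modulo 1 reverses that factor and preserves the others. The integral over $u_j$ is therefore zero. It follows that $g_\pm$ is a density with uniform single-visit marginals and pair marginals $1\pm H^\pi$. This proves i).

Reversing all $A$ fields exchanges $g_+$ and $g_-$, so the mixtures have the same design marginal. Different components of the graph at scale $h_0$ use independent variables. Hence (A.3) applies.

**Step 3: Integration of isolated field values.** Fix a regular design and a component $\mathcal K$. For $i\in\mathcal K$ and $\pi=(j,k)$, put
$$H_{i\pi}=H^\pi(U_{ij},U_{ik}),\qquad x_{i\pi}=\rho\,\phi(U_{ij})\phi(U_{ik})z_{ij}z_{ik}.$$
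Up to a common normalizing factor of at most $C^{|\mathcal K|}$, the transforms in Lemma 4 are
$$F_\pm(z)=E\Big[e^{z\cdot f}\prod_{i,\pi}(1\pm H_{i\pi})e^{\mp x_{i\pi}}\Big].$$

For a design point $u$, let $J(u)$ be the largest $l\le L$ for which another design point is at distance less than $2h_l$. Put $J(u)=-1$ if there is none.

If $l>J(U_{ij})$, a level-$l$ field value $T$ at $U_{ij}$ is independent of all other field values in the formula. It enters the exponential as $e^{tT}$, with $t=\delta_lz_{ij}$, and the product is affine in $T$. Moment matching gives
$$|E(T-t)e^{tT}|\le C|t|^Qe^{C|t|}.$$
We may therefore replace $T$ by $t$ in the product, with error $O_*(\delta_l^Q)=O_*(n^{-2})$. There are $O(|\mathcal K|L)$ such values, so replacing them one at a time costs $O_*(1/n)$ in total.

Put
$$N_{i\pi}=\{J(U_{ij})+J(U_{ik})-L+2\}_+\,1\{\phi(U_{ij})\phi(U_{ik})\ne0\},\qquad N_{\mathcal K}=\sum_{i,\pi}N_{i\pi}.$$
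By (A.6), the replacements turn $S^{\pi r}(U_{ij},U_{ik})$ into $x_{i\pi}+\Delta_{i\pi r}$. The remainder $\Delta_{i\pi r}$ is a sum of at most $CN_{i\pi}$ terms
$$\pm\phi(U_{ij})\phi(U_{ik})\,c_{ll'}\hat A_l\hat B_{l'},\qquad l+l'\in\{L-1,L\}.\tag{A.7}$$
Here $\hat A_l$ is either $A_l^{\pi r}(U_{ij})$ or $\delta_lz_{ij}$, and $\hat B_{l'}$ is either $B_{l'}^{\pi r}(U_{ik})$ or $\delta_{l'}z_{ik}$. Each $(l,l')$ occurs a bounded number of times. In particular, $\Delta_{i\pi r}=0$ when $N_{i\pi}=0$.

Expand the product over sets $I$ of triples $(i,\pi,r)$. As $\tau$ is odd,
$$F_\pm=\sum_I(\pm1)^{|I|}\Phi_I(\pm x)M_I+O_*(1/n),\qquad M_I=E\Big[e^{z\cdot f}\prod_I\Delta_{i\pi r}\Big].$$
Each $\Phi_I$ is a product, over $(i,\pi)$, of $e^{-x_{i\pi}}$ times a polynomial in $x_{i\pi}$ from a fixed finite list. There are at most $C^{|\mathcal K|}$ sets $I$.

**Step 4: Comparison of the transforms.** For $I=\varnothing$, note that $e^{-x}(1+\tanh x)=1/\cosh x$ is even. Hence
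$$\Phi_\varnothing(x)-\Phi_\varnothing(-x)=O_*(\rho^{Q+1})=O_*(1/n).$$
All other terms vanish if $N_{\mathcal K}=0$. For even $|I|$, we have $\Phi_I(x)-\Phi_I(-x)=O_*(\rho)$, and $M_I=O_*(1)$ by (A.5).

For odd $|I|$, we claim that $M_I=O_*(\rho N_{\mathcal K})$. Expand $M_I$ into products of terms (A.7), and fix one product. Sort its factors by $l$, and cut the list wherever consecutive indices differ by at least two. Different groups share neither an index $l$ nor an index $l'$. Some group has an odd number of factors. In that group, some $l_1$ and some $l_1'$ each occur an odd number of times.

Remove the coefficients $c_{ll'}$ from the product. Replace $\delta_{l_1}$ by a complex variable $t$ wherever it multiplies an $A$ field in $f$ or occurs in an $\hat A$. Replace $\delta_{l_1'}$ by $t'$ in the same way for $B$. Reversing all $A$ fields of level $l_1$ shows that the resulting expectation is odd in $t$. It is likewise odd in $t'$. It is entire, and is $O_*(1)$ for $|t|,|t'|\le1$. Schwarz's lemma therefore bounds its original value by $O_*(\delta_{l_1}\delta_{l_1'})$.

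Consecutive $\delta_l$ have bounded ratios. For any factor $(l_0,l_0')$ of the odd group, it follows that
$$c_{l_0l_0'}\delta_{l_1}\delta_{l_1'}\le C^{|I|}\rho.$$
There are at most $CN_{\mathcal K}$ choices of this distinguished factor. By (A.5), the coefficients of each other factor sum to at most $C$. This proves the claim. Lemma 4 now gives
$$\chi^2_{\mathcal K}\le C^{|\mathcal K|}\Big(n^{-2}+\rho^2\sum_{i,\pi}N_{i\pi}^2\Big).\tag{A.8}$$

**Step 5: Averaging over the design.** Given the fields, subjects are independent with bounded pair densities. Put $p_l=nh_l^d$ and $p_{-1}=1$.

In a regular design, the events $J(U_{ij})\ge l$ and $J(U_{ik})\ge l'$, for $l,l'\ge0$, require two distinct points belonging to other subjects. An index $-1$ imposes no requirement. Sum over the choices of these points, and apply Lemma 3 to the at most three subjects involved. Writing $\mathcal K(i)$ for the component of $i$, we obtain
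$$E\,1_{\rm regular}C^{|\mathcal K(i)|}N_{i\pi}^2\lesssim b^{2d}\sum_{\substack{-1\le l,l'\le L\\ l+l'\ge L-1}}(l+l'-L+2)^2p_lp_{l'}.$$
The terms with an index $-1$ contribute $2p_L$. The $p_l$ decrease geometrically with bounded ratios for $l\ge0$. By (A.4), the other terms therefore contribute at most
$$C\sum_{l=0}^Lp_lp_{L-l}\le Cp_0p_L\sum_l\varpi_l^d\le Cp_L.$$
From (A.3), (A.8) and the choice of $L$,
$$\mathrm{TV}\le C\nu+C\{n^{-1}+n^2h_L^db^{2d}\rho^2\}^{1/2}\le C\nu+C(\rho/\rho_L)^{\omega/2}+o(1).$$
Choosing $\nu$ and then $c$ small proves ii). ∎

### A.6. Lower Bounds in Theorems 1 and 2

If a parameter is constant under each of two priors, and the mixture laws have total variation at most $1/2$, its minimax risk is at least a constant times the difference of the two values.

Let the coordinates of $Z_{ij}$ after the first be independent random signs, and let only intercept functions be nonzero. Unless stated otherwise, take $\beta=0$, $\mu=0$, and independent Gaussian $\eta_i$ with $\Sigma_b=\Sigma_w=I$. All the laws below belong to the required classes when $M$ is large. The bounds of order $n^{-1/2}$ follow from Gaussian parametric submodels.

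*Variance components.* If $a_1<1/2$, use Lemma 6 with $\alpha=\infty$, and let $Y_{ij}$ be $W_{ij}$ plus a standard normal subject effect. Then $(\sigma_v^2,\sigma_\varepsilon^2)=(1\mp\rho,1\pm\rho)$, which gives $n^{-a_1}$ for both. If $a_0<1/2$, use Lemma 5 with a uniform design and $\delta^2=cn^{-a_0}$, and add the same subject effect. This gives $n^{-a_0}$ for $\sigma_\varepsilon^2$ and for the total variance.

*Covariance surface.* Add $N_i+\sqrt\rho\,\phi(U_{ij})N_i'$ to $W_{ij}$, with independent standard normal $N_i,N_i'$. Then $R=1+(\rho\mp\rho)\phi\otimes\phi$, and its two values at $(u_0,u_0')$ differ by $2\rho$. If $\omega(2s+\gamma)<d$, Lemma 6 gives the bound $r_n$. Otherwise take $f=0$, $g=1$ and $\rho=cn^{-1/\omega}$. The Kullback–Leibler divergence is then $O(n\rho^2b^{2d})=O(c^\omega)$.

*Constant coefficients.* Suppose $\max(a_0,a_1)<1/2$. Put $\rho=cn^{-\max(a_0,a_1)}$ and $\Sigma_0=3I_m+1_m1_m^{\mathrm T}$.

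Start from Lemma 6 with $\alpha=\infty$, and add white noise of variance $4\rho$ under both priors. The error covariances become $I+\rho\Sigma_0$ and $I-\rho\Sigma_0+8\rho I$. In the second law, replace white noise of variance $8\rho$ by an independent field. Lemma 5 permits this, conditionally on the earlier fields. For small $c$ we obtain two mixtures within $1/2$ in total variation, whose responses $W_i$ have an $s$-smooth mean function $\tilde f$ and error covariance $I+t\Sigma_0$, with $t=\pm\rho$.

Define $Y_i$ and the first covariate by adding to $(W_i,W_i)$ independent Gaussian noise with the positive definite covariance
$$\begin{pmatrix}\Sigma_0-I&-I\\-I&\Sigma_0-I\end{pmatrix}.$$
Both error vectors then have covariance $(1+t)\Sigma_0$, and their cross-covariance is $t\Sigma_0$. This is model (1) with $\beta_1=t/(1+t)$ and intercept function $(1-\beta_1)\tilde f$. The error $e_i$ is independent of $\eta_i$ and has covariance proportional to $\Sigma_0$, so (C5) holds. The two values of $\beta_1$ differ by at least $2\rho$.

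Subtracting a fixed multiple of the first covariate from $Y$ makes one of these values zero. This proves the converse in Remark 1, whose first part follows from Markov's inequality. ∎

### A.7. Proof of Theorem 4

Let $\mathbf A$ be a vector of $q$ independent fields as in Lemma 5. For fixed $t,x\in\mathbb R^q$, change $P_0$ as follows.

- Put $\beta=\beta_0+t/\sqrt n$.
- Obtain $\mu$ by adding $n^{-1/4}\mathbf A^{\mathrm T}$ to the first row of $\mu_0$.
- Obtain $\theta$ by adding $n^{-1/4}x^{\mathrm T}\mathbf A$ to the first entry of $\theta_0-\mu t/\sqrt n$.
- Reduce $\Sigma_w$ by $I/\sqrt n$ and $\sigma_\varepsilon^2$ by $|x|^2/\sqrt n$.

Since $a_0<1/2$, all the changes tend to zero in the required norms. The laws therefore eventually lie in $\mathcal N\cap\mathcal P$. The data are equivalent to $(Z,U)$ together with
$$X_{ij}-\mu_0(U_{ij})^{\mathrm T}Z_{ij}=\eta_{ij}+n^{-1/4}\mathbf A(U_{ij}),$$
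$$Y_{ij}-X_{ij}^{\mathrm T}\beta_0-Z_{ij}^{\mathrm T}\theta_0(U_{ij})=e_{ij}+n^{-1/2}\eta_{ij}^{\mathrm T}t+n^{-1/4}x^{\mathrm T}\mathbf A(U_{ij}).$$

Apply Lemma 5 once for each field. At a cost of $o(1)$ in total variation, the $\mathbf A(U_{ij})$ may be replaced by independent standard normal vectors. The resulting subjects are independent and Gaussian given the design. Up to a negligible $O(1/n)$, their covariance is that under $P_0$, except that the two displayed quantities at visits $j,k$ have cross-covariance
$$n^{-1/2}\{\Sigma_bt+1\{j=k\}(\Sigma_wt+x)\}.$$

Rotate the visits into their normalized sum and $m-1$ orthonormal contrasts. The local cross-covariances are $c_1=\Sigma_mt+x$ for the sum and $c_2=\Sigma_wt+x$ for each contrast. This regular Gaussian model has block diagonal information for $(c_1,c_2)$, with blocks
$$(\lambda\Sigma_m)^{-1}\quad\text{and}\quad(m-1)(\sigma_\varepsilon^2\Sigma_w)^{-1}.$$
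Both $c_1$ and $c_2$ are free, and $t=(m\Sigma_b)^{-1}(c_1-c_2)$. The information bound for $t$ is therefore $V_1$.

By the local asymptotic minimax theorem [19, Theorem 8.11], for a bowl-shaped loss, the limiting worst risk over a finite set of local parameters, maximized over such sets, is at least the expected loss under $N(0,V_1)$. For truncated squared loss, the total variation approximation transfers this bound to our mixtures. Letting the truncation level increase proves the inequality.

Finally, in the coordinates $(t,x)$ the information blocks satisfy $\mathcal I_{tt}=V_0^{-1}$ and $\mathcal I_{tx}=\{1/\lambda+(m-1)/\sigma_\varepsilon^2\}I$. Hence
$$V_0^{-1}-V_1^{-1}=\mathcal I_{tx}\mathcal I_{xx}^{-1}\mathcal I_{xt}\succ0,$$
so $V_1\succ V_0$. ∎
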